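# Depth Reverses the Sign-Magnitude Asymmetry of ReLU + RMSNorm Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one Gaussian ReLU + RMSNorm block, flipping a small fraction $p$ of the weight signs does $c_0=\pi/(\pi-2)\approx2.75$ times the damage of a magnitude perturbation of equal norm (Dong Lei, 2026). We ask whether stacking blocks can reverse this ordering, and prove that it can. For $L$ blocks of width $n$, we determine the mean-square damage ratio $C_L$ as $n\to\infty$ and $p\to0$ at most polynomially fast, uniformly in $L$. The governing parameter is $\lambda=pn^3$. If $\lambda\to\infty$, the ratio decreases from $c_0$ to $c_0^{2/3}\approx1.96$, so signs always matter more. If $\lambda\to0$, it decreases from $c_0$ to zero and is already below $0.92$ at $L=n$. For bounded $\lambda$, the magnitude error is described by a diffusion and the sign error by a jump-diffusion. At infinite depth and small $\lambda$, their means are asymptotic to $\sqrt{54(\pi-2)\lambda}$ and $6\sqrt2\,\lambda$, respectively. The two perturbations thus differ in their response exponent. In no regime does the limiting ratio exceed $c_0$.

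## 1 Introduction

### 1.1 Problem Statement

Dong Lei [1] compares two perturbations of $W_1$ in the block $x\mapsto\operatorname{RMSNorm}(W_2\operatorname{ReLU}(W_1x))$. One flips each sign with probability $p$. The other increases every magnitude by a constant, chosen to match the expected squared Frobenius norm. Theorem 3 of [1] shows that the ratio of transverse output energies tends to $c_0=\pi/(\pi-2)$.

That paper also considers whether this factor multiplies across layers. Its experiments, which reach six layers, show a slow decline instead, and the law of that decline is left open. Sign flips remain the more damaging perturbation in all of these experiments.

Must they remain so? *Can a stack of blocks, each more sensitive to signs than to magnitudes, be more sensitive to magnitudes than to signs?*

Neither standard approximation allows this. Linear error propagation multiplies both errors by the same factor. Infinite-width theory passes both through the same increasing map. We show that the ordering nevertheless reverses, and we locate the scales at which it does.

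### 1.2 Contributions

1. **A reversal.** Magnitude perturbations do more damage than sign flips when $pn^3\to0$ and $L\ge n$, and also when $pn^3\le3/4$ and $L/n\to\infty$. Both $p=O(n^{-3})$ and $L=\Omega(n)$ are necessary (Corollary 1).

2. **The ratio at every depth.** We identify the limit of $C_L$ in all three regimes of $pn^3$ (Theorem 3). This rules out multi-layer compounding in our model.

3. **A limit theorem uniform in depth.** For bounded $pn^3$, each mean-square error is given by a scalar stochastic equation, with relative error $O(n^{-1/9})$ for all $L$ at once (Theorem 1).

4. **Two response laws.** The expected damage of one flip, summed over all later depths, is finite and explicit. This makes the response to rare flips linear, whereas the response to magnitude changes follows a square-root law (Propositions 1 and 2).

### 1.3 Related Work

**Infinite width.** The ReLU correlation map is due to Cho and Saul [2]. Li and Saad [3] study weight rotation, sparsification and binarization at fixed depth, and reduce each to one effective angle. Dropout has a similar effect on the correlation map [4], and Fernandez Sarmiento [5] derives scaling laws for it. The exponent $2/3$ in Theorem 2 is a mean-field effect of this kind, which we do not claim as new. We add a proof that the mean-field prediction holds at every depth when $pn^3\to\infty$. For bounded $pn^3$, one effective angle no longer describes a perturbation.

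**Depth comparable to width.** Hanin and Nica [6] proved log-normal fluctuations in this regime. For two inputs to one ReLU network, Jakub and Nica [7] computed the one-layer mean and variance of the log-angle, and Li and Nica [8] obtained a diffusion limit. Our equation (2) without its forcing term is the two-matrix analogue of theirs. More recently, Caesar [9] contrasts typical and mean growth of distances, and Matzberger and Prochno [10] control angles for $L=o(n)$. These works follow different inputs through the same weights. Here the weights differ in every block. The forced limits, the uniformity in depth and the reversal are, to our knowledge, new.

**Bit flips.** Bacellar et al. [11] propagate bit-flip errors across layers using a linear recursion for the mean-square error. Such a recursion preserves the one-layer ratio.

**Borrowed ideas.** Appendix B uses the Lindeberg–Trotter replacement method [12]. The cancellation in Proposition 1 is related to the preservation of expected length by ReLU networks [13]. Power-law tails in forced multiplicative processes go back to Kesten [14].

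### 1.4 Paper Organization

Section 2 defines the model. Section 3 analyzes the limit processes. Section 4 states the limit theorems and deduces the reversal. Sections 5 and 6 give limitations and open problems. Appendix A treats one block, and Appendices B and C prove the limit theorems.

## 2 Preliminaries and Notation

### 2.1 Model Setup

Let $N(u)=u/\|u\|$, which is RMSNorm up to a constant factor, and let $N(0)$ be a fixed unit vector. We stack the block of [1, Theorem 3]:

$$x_\ell=N\Big(W_2^\ell\,N\big(\operatorname{ReLU}(W_1^\ell x_{\ell-1})\big)\Big).\tag{1}$$

The inner $N$ matters only when all gates are closed, where it keeps the block well defined.

The perturbed trajectory $x'_\ell$ starts at $x'_0=x_0$ and uses the same $W_2^\ell$. Every $W_1^\ell$ is changed in one of two ways.

- **Sign flip:** each entry is negated independently with probability $p$.
- **Magnitude:** $W_1^\ell$ is replaced by $W_1^\ell+2\sqrt p\,\operatorname{sign}(W_1^\ell)$.

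These are the perturbations of [1], rescaled to unit weight variance. Each has expected squared Frobenius norm $4pn^2$ per block. Put

$$D_\ell=\|x_\ell-x'_\ell\|^2,\qquad C_L=\frac{\mathbb E D_L^{\rm sign}}{\mathbb E D_L^{\rm mag}}.$$

### 2.2 Assumptions

- **(A1)** All $W_1^\ell,W_2^\ell$ are independent $n\times n$ matrices with i.i.d. standard Gaussian entries. The input $x_0$ is uniform on the unit sphere and independent of them.
- **(A2)** $n\to\infty$, $p\to0$, and $p\ge n^{-K}$ for some fixed $K$.

There is no assumption on $L$.

The matrix $W_2^\ell$ is invariant in law under left rotations. Given $D_0,\dots,D_\ell$, the pair $(x_\ell,x'_\ell)$ is therefore a uniformly rotated pair at squared distance $D_\ell$. In particular, $(D_\ell)$ is a Markov chain on $[0,4]$.

### 2.3 Notation

| Symbol | Definition |
|---|---|
| $\lambda$ | $pn^3$, the expected number of flips in $n$ blocks |
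| $\kappa$ | $2/(3\pi)$ |
| $b$ | $b_{\rm sign}=4$ or $b_{\rm mag}=4(1-2/\pi)$, according to the perturbation |
| $c_0$ | $b_{\rm sign}/b_{\rm mag}=\pi/(\pi-2)$ |
| negl | a term that is $O(n^{-k})$ for every $k$ |
| w.o.p. | with probability $1-\text{negl}$ |

We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Implied constants may depend on $K$, on the order of a moment, and on an upper bound $\Lambda$ for $\lambda$ when one is assumed. They do not depend on the depth or on the state of the chain.

## 3 The Limit Processes

### 3.1 Definition

Let $B$ be a Brownian motion and consider

$$dV_t=(3V_t-\kappa V_t^{3/2})\,dt+\sqrt{12}\,V_t\,dB_t+dS_t.\tag{2}$$

For magnitude perturbations, $S_t=b_{\rm mag}\lambda t$. For sign flips, $S$ is an independent compound Poisson process of rate $\lambda$, with jumps distributed as

$$J=8\,\iota\,g_1^2g_2^2.$$

Here $g_1,g_2$ are standard Gaussians, $\iota$ is uniform on $\{0,1\}$, and the three are independent. Thus $\mathbb EJ=4$ and $\mathbb E\sqrt J=2\sqrt2/\pi$.

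Put $G_t=\exp(\sqrt{12}B_t-3t)$ and $V_t=G_tR_t$. Equation (2) becomes the pathwise equation

$$dR_t=-\kappa G_t^{1/2}R_t^{3/2}\,dt+G_t^{-1}\,dS_t.\tag{3}$$

It has a unique global nonnegative solution and obeys the comparison principle. Define

$$w_t(v)=\mathbb E[V_t\mid V_0=v],\qquad m(\lambda,t)=w_t(0),\qquad F_\lambda(t)=\frac{m^{\rm sign}(\lambda,t)}{m^{\rm mag}(\lambda,t)}.$$

### 3.2 Regularity and Loss of Memory

**Lemma 1.** *For all $t$ and $\lambda$, the function $w_t$ is continuous, increasing and concave on $[0,\infty)$. For $v>0$,*

$$v|w_t''(v)|\le\tfrac32w_t'(v),\qquad v^2|w_t'''(v)|\le6w_t'(v).$$

*Proof.* Let $I_t=\int_0^tV_s^{1/2}ds$. By (3),

$$Z_t:=\partial_vV_t=G_te^{-3\kappa I_t/2},\qquad V_t\ge vG_te^{-\kappa I_t}.$$

Hence $r_t:=vZ_t/V_t$ lies in $(0,e^{-\kappa I_t/2}]$, and

$$\chi_t:=-v\,\partial_v\log Z_t=\frac{3\kappa}4\int_0^tr_s\,dI_s\in[0,\tfrac32].$$

Since $v\,\partial_vr=r(1-\chi-r)$, we have

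$$v\,\partial_v\chi_t=\frac{3\kappa}4\int_0^tr_s(1-\chi_s-r_s/2)\,dI_s,$$

which is at most $3/2$ in absolute value. Finally,

$$v\,\partial_vZ=-\chi Z,\qquad v^2\partial_v^2Z=(\chi^2+\chi-v\,\partial_v\chi)Z.$$

The bound $0<Z_t\le G_t$ gives continuity at zero and justifies differentiating under the expectation. ∎

**Lemma 2.** *Let $0\le\lambda\le\Lambda$. Then $w_t(v)\lesssim1+v$. The function $m(\lambda,t)$ increases in $t$ to a finite limit $m(\lambda,\infty)$, and*

$$|w_t(v)-m(\lambda,\infty)|\lesssim(1+v)e^{-3t/16}.$$

*Proof.* For a positive integer $k$, the generator of (2) maps $v^k$ to $-\kappa kv^{k+1/2}+O(1+v^k)$. This is at most a constant minus $v^k$, so $\sup_t\mathbb EV_t^k\lesssim1+v^k$.

Drive the solutions $V^v$ and $V^0$ by the same noise. Then $0\le V^v_t-V^0_t\le\min(vG_t,V_t^v)$. Since $\mathbb EG_t^{1/4}=e^{-3t/8}$, Cauchy–Schwarz gives

$$0\le w_t(v)-w_t(0)\le\mathbb E\big[(vG_t)^{1/8}(V^v_t)^{7/8}\big]\lesssim(1+v)e^{-3t/16}.$$

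The identity $m(\lambda,t+s)=\mathbb E\,w_t(V_s^0)$ gives the remaining claims. ∎

### 3.3 Sign Flips Have a Linear Response

Let $U_t^2$, with $U_t\ge0$, solve (2) with $S=0$ and $U_0^2=J$. This is the error left by one flip. Solving (3) gives

$$U_t=\frac{\sqrt{JG_t}}{1+\frac1{3\pi}\int_0^t\sqrt{JG_s}\,ds}.$$

Put $M(t)=\int_0^t\mathbb EU_s^2\,ds$.

**Proposition 1.** *We have $M(t)=6\sqrt2-3\pi\,\mathbb EU_t$, and $M(t)\uparrow6\sqrt2$ as $t\to\infty$. Moreover,*

$$e^{-\lambda t}\lambda M(t)\le m^{\rm sign}(\lambda,t)\le\lambda M(t).$$

*In particular, $m^{\rm sign}(\lambda,\infty)\le6\sqrt2\,\lambda$, with asymptotic equality as $\lambda\to0$.*

*Proof.* In Itô's formula for the square root, the linear drift cancels:

$$dU_t=-\frac{U_t^2}{3\pi}\,dt+\sqrt3\,U_t\,dB_t.\tag{4}$$

The stochastic integral is a martingale because $U_t^2\le JG_t$. Thus $M(t)=3\pi(\mathbb E\sqrt J-\mathbb EU_t)$. Lemma 2 with $\lambda=0$ gives $\mathbb EU_t\to0$.

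For the upper bound, start one unforced solution of (3) at each jump of $S$. Their sum is a supersolution, since $r\mapsto r^{3/2}$ is superadditive. Multiplying by $G_t$ and taking expectations gives $\lambda M(t)$. For the lower bound, keep only the event that $S$ has exactly one arrival in $[0,t]$.

For the last claim, use $m(\lambda,\infty)\ge m(\lambda,t)$, let $\lambda\to0$, and then let $t\to\infty$. ∎

### 3.4 Magnitude Perturbations Have a Square-Root Response

**Proposition 2.** *(a) We have $m^{\rm mag}(\lambda,t)\le b_{\rm mag}\lambda(e^{3t}-1)/3$. As $\lambda\to0$, the ratio of the two sides tends to $1$ uniformly on each interval $(0,t_0]$.*

*(b) With $\eta=8(\pi-2)\lambda/(243\pi^3)$,*

$$m^{\rm mag}(\lambda,\infty)=\frac{81\pi^2}4\,\frac{\int_0^\infty e^{-y-\eta/y^2}dy}{\int_0^\infty y^{-2}e^{-y-\eta/y^2}dy}\ \ge\ (1-\sqrt{\pi\eta})\sqrt{54(\pi-2)\lambda},$$

*with asymptotic equality as $\lambda\to0$.*

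*Proof.* (a) The mean satisfies $\partial_tm=b\lambda+3m-\kappa\,\mathbb EV_t^{3/2}$. By (3), $V_t\le b\lambda G_t\int_0^tG_s^{-1}ds$, so the last term is $O_{t_0}(\lambda^{3/2})$ on $[0,t_0]$. Integrating gives both claims.

(b) The scale density of the diffusion is proportional to $v^{-1/2}\exp\big(b\lambda/(6v)+\kappa\sqrt v/3\big)$. It is not integrable at either endpoint, so the diffusion is recurrent. The speed density is proportional to

$$v^{-3/2}\exp\Big(-\frac{b\lambda}{6v}-\frac{\kappa\sqrt v}3\Big).$$

It is integrable, so its normalization is invariant [15, Chapter 23]. By Lemma 2, its mean is $m(\lambda,\infty)$. The substitution $y=\kappa\sqrt v/3$ gives the formula.

The numerator lies in $[1-\sqrt{\pi\eta},1]$, because $\int_0^\infty(1-e^{-\eta/y^2})\,dy=\sqrt{\pi\eta}$. The denominator equals $\eta^{-1/2}\int_0^\infty e^{-s^2-\sqrt\eta/s}ds$. This is at most $\frac12\sqrt{\pi/\eta}$, and is asymptotic to that value as $\eta\to0$. ∎

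### 3.5 The Limiting Ratios

Define

$$\Phi(t)=\frac{3M(t)}{b_{\rm mag}(e^{3t}-1)}=\frac{9c_0}{\sqrt2}\cdot\frac{1-\mathbb EU_t/\mathbb EU_0}{e^{3t}-1}.\tag{5}$$

**Proposition 3.**

*(a) $\Phi$ decreases strictly from $c_0$ to $0$. Also $\Phi(1)<0.92$, and $\Phi(t)\sim(9c_0/\sqrt2)e^{-3t}$ as $t\to\infty$.*

*(b) For all $\lambda,t>0$, we have $e^{-\lambda t}\Phi(t)\le F_\lambda(t)\le c_0$.*

*(c) As $\lambda\to0$, $\sup_{t>0}|F_\lambda(t)-\Phi(t)|\to0$ and $F_\lambda(\infty)\sim\sqrt{4\lambda/(3(\pi-2))}$.*

*(d) If $\lambda\le3/4$, then $F_\lambda(\infty)<0.99$.*

*Proof.* (a) The function $e^{-3s}\mathbb EU_s^2$ starts at $4$ and has derivative $-\kappa e^{-3s}\mathbb EU_s^3<0$. Its average over $[0,t]$ with weight $e^{3s}$ is $b_{\rm mag}\Phi(t)$. Hence $\Phi$ decreases strictly from $c_0$. The other claims follow from (5), since $9c_0/\sqrt2<17.52$ and $e^3-1>19.08$.

(b) The lower bound follows from Propositions 1 and 2(a). For the upper bound, consider

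$$\dot R=-\kappa G^{1/2}R^{3/2}+4\lambda G^{-1},\qquad R_0=0.$$

By Jensen's inequality, $\mathbb E[R^{\rm sign}\mid B]$ is a subsolution. Since $c_0b_{\rm mag}=4$ and $c_0\le c_0^{3/2}$, the function $c_0R^{\rm mag}$ is a supersolution. Compare them, multiply by $G_t$, and take expectations.

(c) Propositions 1 and 2(a) give uniform convergence on $(0,t_0]$. For $t>t_0$, use $m^{\rm sign}\le6\sqrt2\lambda$ and $m^{\rm mag}(\lambda,t)\ge m^{\rm mag}(\lambda,t_0)$. Both $F_\lambda(t)$ and $\Phi(t)$ are then at most $(17.52+o(1))/(e^{3t_0}-1)$. Let $t_0\to\infty$. The formula at $t=\infty$ follows from Propositions 1 and 2(b).

(d) Those two propositions give $F_\lambda(\infty)\le1.081\sqrt\lambda/(1-0.062\sqrt\lambda)<0.99$. ∎

For large $\lambda$ the limit will be deterministic. Let

$$y_b'=b-\kappa y_b^{3/2},\qquad y_b(0)=0,\qquad\Psi(\tau)=\frac{y_{b_{\rm sign}}(\tau)}{y_{b_{\rm mag}}(\tau)}.$$

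**Proposition 4.** *$\Psi$ decreases strictly from $c_0$ to $c_0^{2/3}$.*

*Proof.* The endpoint values follow from $y_b(\tau)\sim b\tau$ as $\tau\to0$ and $y_b(\infty)=(b/\kappa)^{2/3}$. Since $y_b(\tau)=b^{2/3}y_1(b^{1/3}\tau)$, it suffices to show that $E(\tau)=\tau y_1'/y_1$ decreases strictly. Using $y_1\le\tau$,

$$\frac{\tau E'}E=1-\frac\tau{y_1}-\frac\kappa2\tau\sqrt{y_1}<0.\qquad∎$$

## 4 Core Result: The Asymmetry at Every Depth

### 4.1 Theorem Statements

Assume (A1) and (A2). Theorems 1 and 2 hold for each of the two perturbations. They are proved in Appendices B and C.

**Theorem 1 (Bounded $\lambda$).** *If $\lambda\le\Lambda$, then uniformly in $L\ge1$,*

$$n^2\,\mathbb ED_L=\big(1+O(n^{-1/9})\big)\,m(\lambda,L/n).$$

**Theorem 2 (Large $\lambda$).** *If $\lambda\to\infty$, then uniformly in $L\ge1$,*

$$\mathbb ED_L=(1+o(1))\,p^{2/3}\,y_b(Lp^{1/3}).$$

**Theorem 3 (Phase diagram).** *Uniformly in $L\ge1$,*

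$$C_L=o(1)+\begin{cases}\Phi(L/n)&\text{if }pn^3\to0,\\ F_\lambda(L/n)&\text{if }pn^3=\lambda\text{ stays bounded},\\ \Psi(Lp^{1/3})&\text{if }pn^3\to\infty.\end{cases}$$

*Proof.* Divide the two instances of Theorem 1 or of Theorem 2. The relative errors become additive errors because $F_\lambda,\Psi\le c_0$. The first case then follows from Proposition 3(c). ∎

**Corollary 1 (Reversal).**

*(a) If $pn^3\to0$, then $\sup_{L\ge n}C_L<0.92$ for large $n$. If in addition $L/n\to\infty$, then $C_L\to0$. The limiting ratio crosses $1$ at a unique value $t_*\in(0,1)$ of $L/n$.*

*(b) If $pn^3\le3/4$ and $L/n\to\infty$, then $\limsup C_L<1$.*

*(c) Conversely, if $C_L\le1$ along a sequence, then $p=O(n^{-3})$ and $L=\Omega(n)$ along that sequence.*

*(d) In every regime, $\sup_LC_L\to c_0$.*

*Proof.* Part (a) follows from Theorem 3 and Proposition 3(a). For the other parts, pass to subsequences on which $\lambda$ converges in $[0,\infty]$.

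For (b), use (a) if $\lambda\to0$. Otherwise Lemma 2 gives $F_\lambda(L/n)=F_\lambda(\infty)+o(1)$, and Proposition 3(d) applies.

For (c), if $\lambda\to\infty$ then $C_L\ge c_0^{2/3}-o(1)$. If $\lambda$ is bounded and $L/n\to0$, then $C_L\to c_0$ by Proposition 3(b). Both contradict $C_L\le1$.

For (d), the upper bound follows from $F_\lambda,\Psi\le c_0$. Taking $L=1$ gives the lower bound. ∎

### 4.2 Intuition: Concentrated Errors Dissipate Faster

Each block has two effects on an existing error $D$. Gate crossings remove about $\kappa D^{3/2}$. Finite width multiplies the rest by a random factor with mean about $1+3/n$. The two effects balance when $D$ is of order $n^{-2}$.

A single flip creates an error of exactly this order, however small $p$ is. The gate loss therefore competes with amplification from the start. By (4), the integrated energy of the error is only $3\pi$ times its initial amplitude.

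For small $\lambda$, a magnitude perturbation delivers its energy gradually, far below that scale. Its mean can grow for a long time before the gate loss becomes significant. This extra growth eventually outweighs the initial factor $c_0$.

Both effects are needed. With $\kappa=0$, equation (2) is linear and the ratio stays at $c_0$. Without the finite-width fluctuations, the deterministic limit stops at $c_0^{2/3}$. Nor does the reversal require the stack to be free of flips: for $\lambda=3/4$ and $L/n\to\infty$, the number of flips tends to infinity.

## 5 Discussion

The results have three limitations.

1. **Architecture.** We treat square Gaussian blocks without residual connections. The multi-layer experiments of [1] use one-matrix blocks, residual blocks or trained weights, so our theorems do not directly predict their numerical values. We report no simulations.

2. **Scale.** The reversal needs depth comparable to width, which is far from the shape of current language models.

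3. **Metric.** As in [1], damage is measured by energy. For small $\lambda$, the means are influenced by rare large errors. We make no claim about medians.

## 6 Conclusion

### 6.1 Summary

In this model, $\pi/(\pi-2)$ is the largest limiting sign-magnitude ratio at any depth. For flip rates well above $n^{-3}$, depth lowers it to its two-thirds power. For rates well below $n^{-3}$, depth lowers it to zero, and magnitudes become the more sensitive component before the depth reaches the width.

### 6.2 Open Problems

- **O1.** We have located the reversal at the scale $p\asymp n^{-3}$, but have not proved that the crossing in $\lambda$ is unique. Is $F_\lambda(\infty)$ increasing?
- **O2.** Does a reversal occur for some scaling of a residual branch?

## References

[1] Dong Lei. A geometric analysis of sign-magnitude asymmetry in a ReLU + RMSNorm block under ternary quantization. arXiv:2605.18933, 2026.

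[2] Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

[3] B. Li and D. Saad. Large deviation analysis of function sensitivity in random deep neural networks. arXiv:1910.05769, 2019.

[4] S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017.

[5] L. Fernandez Sarmiento. Dropout universality: scaling laws and optimal scheduling at the edge-of-chaos. arXiv:2605.21648, 2026.

[6] B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.* 376, 2020.

[7] C. Jakub and M. Nica. Depth degeneracy in neural networks: vanishing angles in fully connected ReLU networks on initialization. *JMLR* 25, 2024.

[8] M. Li and M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. *TMLR*, 2024.

[9] A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.

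[10] S. Matzberger and J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.

[11] A. Bacellar et al. From arithmetic to logic: the resilience of logic and lookup-based neural networks under parameter bit-flips. arXiv:2603.22770, 2026.

[12] H. Trotter. An elementary proof of the central limit theorem. *Arch. Math.* 10, 1959.

[13] B. Hanin, R. Jeong and D. Rolnick. Deep ReLU networks preserve expected length. *ICLR*, 2022.

[14] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 1973.

[15] O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.

## Appendix A: Estimates for One Block

Throughout the appendices, a block receives a uniformly rotated pair $(x,x')$ at squared distance $D$. It returns a pair at squared distance $D^+$.

### A.1 Normalizing Two Random Vectors

Let $(a_i,a_i')_{i\le n}$ be i.i.d. copies of $(a,a')$, where $\mathbb Ea^2=\mathbb Ea'^2=1$ and both variables have bounded sub-Gaussian norm. Put

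$$e=a'-a,\qquad q=\mathbb Ee^2,\qquad\Pi=(1+|a|+|a'|)^4,\qquad H=\|N((a_i))-N((a'_i))\|^2.$$

**Lemma A.1.** *(a) We have*

$$|\mathbb EH-q|\lesssim\frac{\mathbb E[e^2\Pi]}n+\text{negl},\qquad\mathbb E(H-q)^2\lesssim\frac{\mathbb E[e^4\Pi]}n+\text{negl}.$$

*(b) Suppose that $0<q\le n^{-3/2}$ and $\|e\|_k\lesssim\sqrt q$ for every $k$. Put $\alpha=\mathbb Ea^4$, $\beta=\mathbb E[a^2e^2]/q$ and $\gamma=\mathbb Ee^4/q^2$. Then $H=qX$ w.o.p., where $X\in[\frac12,2]$, $\|X-1\|_k\lesssim n^{-1/2}$ for every $k$, and*

$$\mathbb E(X-1)=\frac{\alpha-2\beta}n+O(n^{-5/4}),\qquad\mathbb E(X-1)^2=\frac{\alpha-2\beta+\gamma}n+O(n^{-5/4}).$$

*Proof.* Let $A,A',\bar E$ be the averages of $a_i^2,a_i'^2,e_i^2$. W.o.p. $A,A'\in[\frac12,2]$, and then

$$H=\frac{\bar E-(\sqrt{A'}-\sqrt A)^2}{\sqrt{AA'}}=\psi_1(A,A')\,\bar E-\psi_2(A,A')\,(A'-A)^2.\tag{6}$$

Here $\psi_1,\psi_2$ are fixed smooth functions of compact support. On $[\frac12,2]^2$ they equal $(AA')^{-1/2}$ and $(AA')^{-1/2}(\sqrt A+\sqrt{A'})^{-2}$. We may replace $H$ everywhere by the right side of (6), at a cost of negl in (a).

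(a) The difference $A'-A$ is an average of the centered variables $e_i(a_i+a'_i)$. Hence

$$\mathbb E(A'-A)^2\le\mathbb E[e^2\Pi]/n,\qquad\mathbb E(A'-A)^4\le3\,\mathbb E[e^4\Pi]/n^2.$$

Given $(a_1,a_1')$, the vector $(A-1,A'-1)$ has mean and second moment $O(\Pi_1/n)$. Taylor's formula gives

$$\mathbb E[\bar E(\psi_1-1)]=\mathbb E[e_1^2(\psi_1-1)]=O(\mathbb E[e^2\Pi]/n).$$

This proves the first bound. For the second, square the three terms in

$$H-q=\psi_1\,(\bar E-q)+q(\psi_1-1)-\psi_2\,(A'-A)^2$$

and use $q^2\le\mathbb Ee^4$.

(b) Let

$$u_1=A-1,\qquad u_2=\bar E/q-1,\qquad u_3=\frac1{n\sqrt q}\sum_ia_ie_i.$$

Their means are $0$, $0$ and $-\sqrt q/2$. Each is $O(n^{-1/2})$ in every $L^k$. Since $A'-A=2\sqrt q\,u_3+q(1+u_2)$, expanding (6) gives

$$H/q-1=u_2-u_1+u_1^2-u_1u_2-u_3^2+O(n^{-5/4})$$

in every $L^k$. The claims follow from

$$n\mathbb Eu_1^2=\alpha-1,\qquad n\mathbb Eu_1u_2=\beta-1,\qquad n\mathbb Eu_2^2=\gamma-1,\qquad\mathbb Eu_3^2=\beta/n+O(q).$$

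Truncating $H/q$ to $[\frac12,2]$ changes it with probability negl and changes its moments by negl. ∎

### A.2 The Energy of One Neuron

Fix $(x,x')$. Let $z,z'$ be the two pre-activations of a neuron, each scaled to unit variance. This scaling does not affect (1). Put $a=\sqrt2z_+$ and $a'=\sqrt2z'_+$.

**Step A1: A symmetry identity.** The pair $(z,z')$ has the same law as $(-z,-z')$. Therefore $\mathbb Ea^2=\mathbb Ea'^2=1$ and

$$q=\mathbb E(z'-z)^2-2\,\mathbb E(zz')_-.\tag{7}$$

For a jointly Gaussian pair with $\mathbb E(z'-z)^2=s$, the Cho–Saul formula [2] gives $q=Q(s)$, where

$$Q(0)=0,\qquad Q'(s)=1-\frac1\pi\arccos(1-s/2).$$

In particular, on $[0,4]$,

$$0\le Q'(s)\le1-\sqrt s/\pi,\qquad Q(s)=s-\kappa s^{3/2}+O(s^{5/2}).\tag{8}$$

**Step A2: Magnitude perturbations.** For a row $w$ of $W_1$, write $\operatorname{sign}(w)=\sqrt{2/\pi}\,w+\rho$. The entries of $\rho$ are independent, centered, sub-Gaussian and uncorrelated with $w$. Their variance is $1-2/\pi$. With $z^\circ=w\cdot x'$,

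$$z'=\frac{z^\circ+\delta\,\rho\cdot x'}{\sqrt{1+\delta^2(1-2/\pi)}},\qquad\delta=\frac{2\sqrt p}{1+2\sqrt{2p/\pi}}.$$

Put $\sigma^2=D+bp$. It follows that

$$\|z'-z^\circ\|_k\lesssim\sqrt p,\qquad\|e\|_k\lesssim\sigma,\qquad\mathbb E(z'-z)^2=\sigma^2+O(p\sigma).$$

The function $t\mapsto(z(z+t))_-$ is $|z|$-Lipschitz and vanishes for $|t|\le|z|$. With $d=|z'-z|+|z^\circ-z|$, this gives

$$|(zz')_--(zz^\circ)_-|\le|z'-z^\circ|\,|z|\,\mathbf 1_{|z|\le d}\le|z'-z^\circ|\,d^{7/4}|z|^{-3/4}.$$

Since $|z|^{-3/4}\in L^{5/4}$, Hölder's inequality bounds the expectation by $O(\sqrt p\,\sigma^{7/4})$. Young's inequality gives $\sqrt p\,\sigma^{7/4}\le p^{1/12}(p+\sigma^3)$. Applying (7) to $(z,z')$ and to $(z,z^\circ)$, we obtain

$$q=Q(D)+bp+O\big(p^{1/12}(p+D^{3/2})\big).\tag{9}$$

**Step A3: Sign flips.** Given the flips in the row, $(z,z')$ is jointly Gaussian with $s=D+T$, where $T=4\sum_{j\text{ flipped}}x_jx_j'$. With $\nu=\sum_jx_j^2x_j'^2$,

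$$\mathbb ET=4p-2pD,\qquad\mathbb E|T|\le4p,\qquad\mathbb ET^2\le16(p^2+p\nu).$$

The formula for $Q'$ gives $|Q(D+T)-Q(D)-T|\lesssim|T|\sqrt D+|T|^{3/2}$. By Cauchy–Schwarz,

$$q=Q(D)+4p+O\big(p\sqrt D+p\sqrt{p+\nu}\big).\tag{10}$$

Conditional Gaussian moment bounds also give

$$\mathbb E[e^2\Pi]\lesssim D+p,\qquad\mathbb E[e^4\Pi]\lesssim D^2+p^2+p\nu.$$

### A.3 Mean and Variance of a Full Block

**Lemma A.2.** *Let $\bar D=Q(D)+bp$. There is a sequence $\varepsilon_n\to0$ such that, for both perturbations and all $D\in[0,4]$,*

$$|\mathbb E(D^+-\bar D)|\lesssim\frac Dn+\varepsilon_n(p+D^{3/2}),$$

$$\mathbb E(D^+-\bar D)^2\lesssim\frac{D^2}n+\frac p{n^2}+\varepsilon_n(p^2+D^3).$$

*Proof.* Given $(x,x')$, apply Lemma A.1(a) to the hidden layer, using Step A2 or Step A3. Then average over the rotation, using $\mathbb E\nu\le3/n$ and $p\sqrt D\le p^{1/3}(p+D^{3/2})$.

Next condition on the normalized hidden vectors, whose squared distance is $H$. The rows of $W_2$ produce Gaussian pairs with $q=H$. Lemma A.1(a) shows that $D^+-H$ has conditional mean $O(H/n)+\text{negl}$ and conditional second moment $O(H^2/n)+\text{negl}$. Combine the two stages. Assumption (A2) absorbs the terms negl. ∎

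## Appendix B: Complete Proof of Theorem 1

Assume $\lambda\le\Lambda$. Write $v_\ell=n^2D_\ell$, $v=n^2D$ and $v^+=n^2D^+$.

### B.1 The Error Stays Small

**Lemma B.1.** *For every $v\in[0,4n^2]$, we have $v^+\lesssim v+\log^6n$ w.o.p. Moreover, $\sup_\ell\Pr(v_\ell>n^{1/10})=\text{negl}$.*

*Proof.* We use $\|N(u)-N(u')\|\le2\|u-u'\|/\|u\|$. W.o.p.,

$$\|\operatorname{ReLU}(W_1x)\|^2\ge n/4,\qquad\|W_1(x-x')\|^2\le2nD,$$

and the corresponding bounds hold for $W_2$.

Let $\Delta W_1$ be the perturbation. In the magnitude case, $\|\Delta W_1x'\|^2\lesssim np$ w.o.p. In the sign case, w.o.p. there are at most $\log n$ flips, and all entries of $W_1$ and $\sqrt n\,x'$ are at most $\log n$ in absolute value. Then $\|\Delta W_1x'\|^2\le4\log^6n/n$. This proves the first claim.

Now let $v\ge n^{1/20}$. Then $1/n=o(\sqrt D)$ and $p=o(D^{3/2})$. By (8) and Lemma A.2,

$$\frac{\bar D}D\le1-\frac\kappa2\sqrt D,\qquad\frac{|\mathbb E(D^+-\bar D)|}D+\frac{\mathbb E(D^+-\bar D)^2}{D^2}=o(\sqrt D).$$

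Also $D^+/D$ is bounded w.o.p., and is always at most $4n^2$. For a fixed integer $k\ge2$, Taylor expansion about $\bar D/D$ gives

$$\mathbb E(D^+/D)^k\le1-\kappa\sqrt D/4\le1-1/n$$

for large $n$. Using the first claim when $v<n^{1/20}$, we get

$$\mathbb Ev_{\ell+1}^k\le(1-1/n)\,\mathbb Ev_\ell^k+O(n^{k/20}).$$

Hence $\sup_\ell\mathbb Ev_\ell^k\lesssim n^{1+k/20}$. Apply Markov's inequality with $k$ arbitrarily large. ∎

### B.2 Comparing One Block with the Limit Process

**Lemma B.2.** *Uniformly in $t\ge0$ and $v\le n^{1/10}$,*

$$\big|\mathbb E\,w_t(v^+)-w_{t+1/n}(v)\big|\lesssim n^{-1/8}\Big(\frac{w_{t+1/n}(v)}n+w_{t+1/n}(0)-w_t(0)\Big)+\text{negl}.$$

*Proof.* Let $\varphi=w_t-w_t(0)$ and $\Delta=w_{t+1/n}(0)-w_t(0)$. We compare $\mathbb E\varphi(v^+)$ with $\mathbb E\varphi(V_{1/n})$, where $V_0=v$. Events of probability negl can be ignored, by $v^+\le4n^2$ and the moment bounds in the proof of Lemma 2.

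Steps B1–B3 treat magnitude perturbations. In these steps put

$$\tilde v=v+b\lambda/n,\qquad\sigma=\sqrt{\tilde v}/n\lesssim n^{-19/20},\qquad\omega=n^{-6/5}(1+\lambda/\tilde v).$$

Note that $p/\sigma^2=\lambda/(n\tilde v)$ and $\omega\lesssim n^{-1/5}$. We first show that each of $v^+$ and $V_{1/n}$ equals $\tilde vX$ w.o.p., for some $X\in[\frac18,8]$ with

$$\mathbb E(X-1)=\frac3n-\kappa\sigma+O(\omega),\qquad\mathbb E(X-1)^2=\frac{12}n+O(\omega),\qquad\mathbb E|X-1|^3=O(\omega).\tag{11}$$

**Step B1: The block satisfies (11).** Condition on $(x,x')$. Since $p^{1/12}\lesssim n^{-1/4}$, equations (8) and (9) give

$$q/\sigma^2=1-\kappa\sigma+O(\omega).$$

Write $z^\circ=z\cos\theta+g\sin\theta$, where $\theta$ is the angle between $x$ and $x'$, and $g$ is a standard Gaussian independent of $z$. Then $\|z'-z-\sigma g\|_4\lesssim\sqrt p+\sigma^2$. Also,

$$\Big|\frac{(z+\sigma g)_+-z_+}\sigma-g\mathbf 1_{z>0}\Big|\le|g|\,\mathbf 1_{|z|\le\sigma|g|}.$$

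Therefore

$$\|e/\sigma-\sqrt2\,g\mathbf 1_{z>0}\|_4\lesssim\sigma^{1/4}+\sqrt p/\sigma\lesssim n\omega.$$

The last inequality uses $\sqrt p/\sigma\le n^{-1/2}(1+\lambda/\tilde v)$.

For the hidden layer, this gives $(\alpha,\beta,\gamma)=(6,2,6)+O(n\omega)$. Lemma A.1(b) produces a factor $X_1$ with

$$\mathbb E(X_1-1)=2/n+O(\omega),\qquad\mathbb E(X_1-1)^2=8/n+O(\omega).$$

For $W_2$, we have $(\alpha,\beta,\gamma)=(3,1+H/2,3)$. Conditionally on the hidden layer, this produces a factor $X_2$ with

$$\mathbb E(X_2-1)=1/n+O(\omega),\qquad\mathbb E(X_2-1)^2=4/n+O(\omega).$$

Both factors are $1+O(n^{-1/2})$ in every $L^k$. The product $X=(q/\sigma^2)X_1X_2$ satisfies (11).

**Step B2: The limit process satisfies (11).** The variable $\Gamma=\sup_{s\le1/n}|\log G_s|$ is $O(n^{-1/2})$ in every $L^k$. On $\{\Gamma\le\frac12\}$, equation (3) gives

$$R_s\le2\tilde v,\qquad R_s/\tilde v=1+O(\sigma+p/\sigma^2)\qquad(s\le1/n).$$

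Substituting back into (3),

$$R_{1/n}/\tilde v=1-\kappa\sigma+O\big((\Gamma+\sigma)(\sigma+p/\sigma^2)\big).$$

The error is $O(\omega)$ in every $L^k$. Multiply by $G_{1/n}$, whose first two moments are $e^{3/n}$ and $e^{18/n}$. This gives (11).

**Step B3: Magnitude perturbations.** Expand $\varphi(\tilde vX)$ to second order at $X=1$. Lemma 1 bounds the coefficients. It also gives $\varphi'(\tilde v/8)\le8^{3/2}\varphi'(\tilde v)$, which bounds the remainder. By (11),

$$|\mathbb E\varphi(v^+)-\mathbb E\varphi(V_{1/n})|\lesssim\omega\,\tilde v\,\varphi'(\tilde v)+\text{negl}.$$

Concavity gives $y\varphi'(y)\le\varphi(y)$. Hence

$$\omega\,\tilde v\,\varphi'(\tilde v)\lesssim n^{-6/5}(v+\lambda)\varphi'(\tilde v)\lesssim n^{-1/5}\Big(\frac{\varphi(v)}n+\varphi(b\lambda/n)\Big).$$

We know that $V_{1/n}\ge\tilde v/8$ with probability at least $\frac12$. By concavity, $\varphi(v)\lesssim w_{t+1/n}(v)$. The same argument at $v=0$ gives $\varphi(b\lambda/n)\lesssim\Delta$. This proves the lemma for magnitude perturbations.

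**Step B4: No flip, or several flips.** We now turn to sign flips. The number of flips in the block is binomial with parameters $n^2$ and $p$. The number of arrivals of $S$ in $[0,1/n]$ is Poisson with mean $\lambda/n$. The two laws differ by $O(\lambda^2/n^2)$ in total variation, and each exceeds $1$ with probability $O(\lambda^2/n^2)$.

With no flip and no arrival, Steps B1–B3 apply with $\tilde v=v$, $\omega=n^{-6/5}$, and all terms containing $p$ deleted. They give an error $O(n^{-6/5}\varphi(v))$. If $v=0$, both processes stay at zero. As before, $\varphi(v)\lesssim w_{t+1/n}(v)$.

By Lemma B.1 and (3), both $v^+$ and $V_{1/n}$ are $O(n^{1/10})$ w.o.p. Concavity gives $\varphi(y)\le(1+y)\varphi(1)$. Thus multiple flips, and the difference between the two counting laws, contribute

$$O\big(n^{1/10}(\lambda/n)^2\varphi(1)\big).$$

**Step B5: Exactly one flip.** Suppose that only $w_{ij}=(W_1)_{ij}$ is flipped. Then $z'_k=z^\circ_k$ for $k\ne i$, and $z_i'=z_i^\circ-2w_{ij}x'_j$. Write $x'=N(\xi)$ with $\xi$ a standard Gaussian vector, and put

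$$\iota=\mathbf 1\{z_i-w_{ij}x_j>0\},\qquad J=8\,\iota\,w_{ij}^2\,\xi_j^2.$$

Given $(x,\xi,w_{ij})$, the variable $\iota$ is a fair coin. So $J$ has the law specified in Section 3.1.

W.o.p., both $|z_i'-z_i|$ and $|w_{ij}x_j|$ are at most $n^{-1/3}$. Outside an event of probability $O(n^{-1/3})$, the numbers $z_i$, $z_i'$ and $z_i-w_{ij}x_j$ therefore have the same sign. Also, w.o.p.,

$$\sqrt n\,|z_i^\circ-z_i|\le\sqrt{v/n}\,\log n,\qquad\|\xi\|^2=n(1+O(n^{-1/4})).$$

On these events,

$$ne_i^2=2n\iota\,(z_i^\circ-z_i-2w_{ij}x_j')^2=J+O(n^{-1/4})(v+J).$$

For $k\ne i$, the rows are i.i.d., with $\mathbb Ee_k^2=Q(D)$ and $\mathbb E[e_k(a_k+a'_k)]=0$. Every moment norm of $e_k$ is $O(\sqrt D)$. Moment bounds for sums then give, outside a further event of probability negl,

$$n\sum_{k\ne i}e_k^2=v(1+O(n^{-1/4})),\qquad n^2(A'-A)^2\lesssim n^{-1/2}(v+J),$$

and $A,A'=1+O(n^{-1/4})$. Apply (6), and then Lemma A.1(b) to $W_2$. With probability $1-O(n^{-1/3})$,

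$$v^+=(v+J)(1+O(n^{-1/4})).$$

By (3), the same formula holds w.o.p. for $V_{1/n}$, given exactly one arrival.

For $y<y'$, concavity gives $\varphi(y')-\varphi(y)\le(1-y/y')\varphi(y')$. Both conditional expectations are therefore

$$\mathbb E\varphi(v+J)+O\big(n^{-1/4+1/10}\varphi(1)\big)+\text{negl}.$$

The case of one flip thus contributes $O(n^{-3/20}(\lambda/n)\varphi(1))$.

Finally, the limit process started at zero satisfies $\Pr(V_{1/n}\ge1)\gtrsim\lambda/n$. Hence $(\lambda/n)\varphi(1)\lesssim\Delta$. Together with Step B4, this proves the lemma. ∎

### B.3 Final Assembly

Let $\ell_0=\max(0,L-\lceil n\log^2n\rceil)$. For $\ell_0\le\ell\le L$, put

$$u_\ell=\mathbb E\,w_{(L-\ell)/n}(v_\ell),$$

so that $u_L=n^2\mathbb ED_L$. Lemmas B.1 and B.2 give

$$|u_{\ell+1}-u_\ell|\lesssim n^{-1/8}\Big(\frac{u_\ell}n+w_{(L-\ell)/n}(0)-w_{(L-\ell-1)/n}(0)\Big)+\text{negl}.$$

The differences on the right telescope to $w_{(L-\ell_0)/n}(0)\le u_{\ell_0}$. Summing over $\ell$,

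$$\max_\ell|u_\ell-u_{\ell_0}|\lesssim n^{-1/8}\log^2n\cdot\max_\ell u_\ell+\text{negl}.$$

It follows that $u_L=(1+O(n^{-1/9}))\,u_{\ell_0}+\text{negl}$.

If $\ell_0=0$, then $u_{\ell_0}=m(\lambda,L/n)$. Otherwise, by Lemma 2, both $u_{\ell_0}$ and $m(\lambda,L/n)$ differ from $m(\lambda,\infty)$ by

$$O\big(n^2e^{-3\log^2n/16}\big)=\text{negl}.$$

The lower bounds on $\Delta$ in Steps B3 and B5, taken at $t=0$, give

$$m(\lambda,L/n)\ge m(\lambda,1/n)\gtrsim\lambda/n\ge n^{2-K}.$$

So the terms negl are absorbed into the relative error. ∎

## Appendix C: Complete Proof of Theorem 2

**Step C1: Rescaling.** Put $h=p^{1/3}$ and $Y_\ell=D_\ell/h^2$. Then $h\to0$, $nh\to\infty$ and $h\sqrt{Y_\ell}\le2$. Write

$$Y_{\ell+1}=f(Y_\ell)+\xi_\ell,\qquad f(y)=h^{-2}Q(h^2y)+bh.$$

Lemma A.2 gives, uniformly in the state,

$$|\mathbb E[\xi_\ell\mid Y_\ell]|\le o(h)(1+Y_\ell^{3/2}),\qquad\mathbb E[\xi_\ell^2\mid Y_\ell]\le o(h)(1+Y_\ell^{5/2}).\tag{12}$$

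**Step C2: The deterministic recursion.** Let $\bar y_0=0$ and $\bar y_{\ell+1}=f(\bar y_\ell)$. By (8), $f$ is increasing and $f(y_*)\le y_*$, where $y_*=(b/\kappa)^{2/3}$. So $\bar y_\ell$ increases and stays at most $y_*$. On $[0,y_*]$,

$$f(y)=y+h(b-\kappa y^{3/2})+O(h^3).$$

Convergence of the Euler scheme gives $\bar y_\ell-y_b(\ell h)\to0$ uniformly for bounded $\ell h$. Both sequences increase and are bounded by $y_*=y_b(\infty)$. The convergence is therefore uniform over all $\ell$.

**Step C3: Concentration.** Put $\zeta_\ell=Y_\ell-\bar y_\ell$. By (8),

$$|f(Y_\ell)-f(\bar y_\ell)|\le|\zeta_\ell|-\kappa h|\zeta_\ell|^{3/2}.$$

Together with (12) and the boundedness of $\bar y_\ell$, this gives

$$\mathbb E\zeta_{\ell+1}^2\le\mathbb E\zeta_\ell^2-\kappa h\,\mathbb E|\zeta_\ell|^{5/2}+o(h)\big(1+\mathbb E|\zeta_\ell|^{5/2}\big).$$

By Jensen's inequality, for large $n$,

$$\mathbb E\zeta_{\ell+1}^2\le\mathbb E\zeta_\ell^2-\frac{\kappa h}2(\mathbb E\zeta_\ell^2)^{5/4}+o(h).$$

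The sequence $\mathbb E\zeta_\ell^2$ starts at zero and rises by at most $o(h)$ per step. It decreases whenever it exceeds a level that tends to zero. Hence $\sup_\ell\mathbb E\zeta_\ell^2\to0$, and

$$\sup_L|\mathbb EY_L-y_b(Lh)|\to0.$$

This proves the theorem uniformly for $Lh\ge\tau_0$, for any fixed $\tau_0>0$.

**Step C4: Small depths.** Suppose $Lh\le\tau_0\le1$. Step C3 gives $\mathbb EY_\ell^{3/2}\lesssim\tau_0^{3/2}+o(1)$ for $\ell\le L$. Summing the mean increments, using (8) and (12),

$$\mathbb EY_L=Lh\big(b+O(\tau_0^{3/2})+o(1)\big).$$

Also $y_b(Lh)=Lh\big(b+O(\tau_0^{3/2})\big)$. Let $n\to\infty$, and then let $\tau_0\to0$. ∎
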